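# Escaping Stagnation: The Strength of Weak Rewrites for Large Language Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin et al. (2025) proved that iterative training on synthetic data converges to an optimal LLM if a labeler can fully solve a $\beta$ fraction of any set of prompts. We show that the labeler need not be able to solve any prompt unaided. We study a *weak rewriter*, which reads $k$ samples from the current model and, on a $\beta$ fraction of prompts, returns a response one step better than the best of them. Its other outputs are adversarial, a correct response may be $H$ steps away, and partial progress is never observed.

This form of curation has a threshold in $\beta$, asymptotically between $(\ln k)/k$ and $2(\ln k)/k$. Below the threshold, every training procedure stalls. Above it, weighting data inversely to its age converges in a number of rounds polynomial in $H$. When $\beta$ and $\theta=\ln(4/\beta)/(\beta k)$ are small, the optimal number of rounds for error $\varepsilon$ is of order $H^{1+\Theta(\theta)}\log(1/\varepsilon)/\beta$. In contrast, replacing data, accumulating data, and every other rule that mixes new data into the previous model need a number of rounds exponential in $H/k$.

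## 1 Introduction

A central hope for synthetic data is that a model and its supervisors can together reach answers that neither could produce alone. The model writes drafts, a supervisor improves them a little, and the next model is trained on the result. This works only if small improvements add up across generations, even when most edits are useless and nobody knows which ones helped.

Amin et al. (2025) asked how much curation such a loop needs. They showed that a *weak labeler* suffices, meaning one that answers a $\beta$ fraction of any prompt set correctly. However, their labeler must keep producing complete solutions as the remaining prompts get harder. They support this assumption with an informal argument: a better model gives people better drafts to rewrite. Their theorem does not model that feedback, since the labeler never sees the model's responses.

We put the feedback into the model. Responses lie on a hidden scale from $0$ to $H$, and only the top level is correct. A *weak rewriter* reads $k$ drafts from the current LLM and beats the best of them by one level on a $\beta$ fraction of prompts. A filter recognizes correct responses and reveals nothing about lower levels. The weak labeler is the case $H=1$. We prove three results.

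1. **Weak rewrites can be boosted, but only above a threshold** (Theorem 4). We locate the threshold within a factor of two for every $k$. For small $\beta$, about $2\ln(1/\beta)/\beta$ drafts suffice, however large $H$ is. With a single draft, no $\beta<1$ suffices for large $H$.
2. **Nearly every successful rewrite can be made to count** (Theorem 5). We give upper and lower bounds of the form $H^{1+\Theta(\theta)}\log(1/\varepsilon)/\beta$ on the number of rounds.
3. **The standard training mixtures are exponentially slower** (Theorem 6). This includes replacement, accumulation, exponential forgetting, and the algorithm of Amin et al. It holds even if the rewriter succeeds 99% of the time.

So the informal argument is correct, provided the rewriter sees enough drafts and the training mixture is changed. The change is simple: a response of age $d$ gets weight $1/(d+1/\beta)$.

**Connection to Depth-Robust Graphs.** Fix a prompt, and draw an edge from round $s$ to round $t$ if the response from round $s$ is a draft in round $t$. Progress travels along paths of successful rounds, and an adversary chooses which rounds fail. A good mixture must therefore produce a graph that keeps long paths after most vertices are deleted. Replacement produces only short edges, which are easy to cut. Accumulation produces mostly long edges, which give short paths. Weighting by inverse age spreads the edges evenly over time scales.

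## 2 Related work

**Model Collapse.** Training only on the latest synthetic data degrades a model (Shumailov et al., 2024), while accumulating data keeps the error bounded in several settings (Gerstgrasser et al., 2024). Amin et al. (2026) show that weighting generations unequally can outperform empirical risk minimization. These works concern how well recursive training preserves the information in real data. We ask whether it can build answers that no single source can supply.

**Amplifying Weak Models.** Rajaraman et al. (2026) use boosting to reduce supervision and obtain generalization bounds. They assume a perfect teacher or a reference model that covers complete correct traces. Balcan et al. (2026) amplify a generator that is only good at single steps, using a verifier learned from correct step-level feedback. Closest to our setting, Sunkaraneni et al. (2026) combine bounded progress with a noisy signal that identifies good local moves. Our algorithm receives no signal about partial progress.

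Learning from slightly improved responses goes back to coactive learning (Shivaswamy and Joachims, 2015), which assumes a linear utility. Recursive self-aggregation (Venkatraman et al., 2025) is a practical method that repeatedly rewrites several drafts into one. Enquist et al. (2010) observed, in a stochastic model of cultural transmission, that unreliable copying from a single parent cannot sustain a trait.

**Depth-Robust Graphs.** These graphs originate with Erdős, Graham and Szemerédi (1975). Schnitger (1983) constructed bounded-degree graphs that retain polynomial depth after a small constant fraction is deleted. Alwen, Blocki and Pietrzak (2018) tolerate any constant fraction with logarithmic degree. We need a degree that is independent of $H$ and nearly optimal in $\beta$, with edges drawn independently from one distribution.

We borrow several ideas. Choosing edges with probability roughly inverse to their length is from Alwen, Blocki and Harsha (2017), and similar weights appear in Charikar, Makarychev and Makarychev (2007). Lemma 8 is a discrete form of the Stein–Weiss (1959) identity for the Hilbert transform, proved by Boole's root-summing argument (see Loomis, 1946). Lemma 10 uses a covering argument like that of Erdős, Graham and Szemerédi. Lemma 13 adapts the digit-deletion argument of Valiant (1977).

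## 3 Preliminary Notation

**Datasets.** We follow the notation of Amin et al. (2025). Prompts belong to $\mathcal X$ and responses to $\mathcal Y$. A dataset $D$ gives each pair a weight $D(x,y)\ge0$. Datasets can be scaled, and the union $\uplus$ adds weights. We write $D(y|x)=D(x,y)/\sum_{y'}D(x,y')$, and $D|_U$ for the restriction of $D$ to prompts in $U$.

**LLMs.** An LLM $g$ assigns to each prompt $x$ a distribution $g(x)$ on responses, with probabilities $g(y|x)$.

**Levels.** An unknown function $r:\mathcal X\times\mathcal Y\to\{0,\dots,H\}$ gives the *level* of each response. A response is *correct* if its level is $H$. For example, $r$ might count the requirements that a program meets, or the completed steps of a proof. We assume nothing else about $r$.

## 4 Problem Setting

A *procedure* is given a set $P$ of $n$ prompts, an initial LLM $g_0$, and the parameters of the problem. It runs for $T$ rounds, and its choices may be adaptive and randomized.

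> **Setting 1: Training with a weak rewriter**
>
> For $t=1,\dots,T$:
> 1. Generate and filter synthetic data, and choose a set $U_t\subseteq P$.
> 2. Receive $D_t=\mathtt{rewriter}(U_t,g_{t-1})$.
> 3. Choose a dataset $\mathcal D_t$ and set $g_t=\mathtt{learner}(\mathcal D_t)$.
>
> Output $g_T$.

### 4.1 Strong Learning

The learner and the filter are those of Amin et al. (2025).

**Definition 1 (Strong Learner).** $\mathtt{learner}(D)$ returns an LLM $g$ with $g(y|x)=D(y|x)$ for every prompt $x$ that appears in $D$.

### 4.2 Data Generation

**Synthetic Data.** The call $\mathtt{generate}(U;m,g)$ draws $m$ independent responses from $g(x)$ for each $x\in U$.

**Definition 2 ($\gamma$-noisy Filter).** Let $\gamma\in(0,1]$. The function $\mathtt{filter}_\gamma$ discards every incorrect pair in its input. It keeps each correct pair independently with probability at least $\gamma$.

**Weak Rewriter.** The following definition replaces the weak labeler.

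**Definition 3 ($(\beta,k)$-weak Rewriter).** Let $\beta\in(0,1]$. On input $(U,g)$, the rewriter draws $k$ independent *drafts* from $g(x)$ for each $x\in U$, and returns one response $y_x$ for each $x\in U$. If $b_x$ is the highest level among the drafts for $x$, the rewriter *succeeds* on $x$ when
$$r(x,y_x)\ge\min\{H,\;b_x+1\}.$$
It must succeed on at least $\beta|U|$ prompts.

The rewriter may know $r$, $g$ and the whole history. It may decide where to succeed after seeing the drafts, and it may ignore a prompt for many rounds. The procedure sees only the returned responses.

A $\beta$-weak labeler satisfies Definition 3 for every $k$ and $H$. A rewriter, however, may be unable to produce a correct response unless it is shown one of level at least $H-1$.

### 4.3 Objective

The goal is to make
$$\operatorname{err}(g_T)=\Pr_{x\sim P,\;y\sim g_T(x)}[r(x,y)<H]$$
small in expectation, where $x$ is uniform in $P$. An *instance* consists of $P$, $\mathcal Y$, $r$, $g_0$, a filter and a rewriter. A procedure *stalls for $T$ rounds* if its worst-case expected error after $T$ rounds tends to $1$ as $n\to\infty$.

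Our lower bounds hold for $\gamma=1$. They let the procedure choose its LLMs freely and filter any responses. We require only that the number of filtered pairs be bounded independently of $|\mathcal Y|$, which excludes exhaustive search.

## 5 Algorithm

Algorithm 2 retires a prompt once one of its synthetic responses passes the filter. For every other prompt, it trains on the last $W$ rewrites, weighted by age. It never estimates which rewrites were good, and it applies the filter only to model samples.

> **Algorithm 2: Age-weighted training**
>
> **Given:** $P$, $g_0$, $\beta$, $k$, $\gamma$, window $W$, number of rounds $T$.
>
> Set $U_0=P$, $V_0=\emptyset$ and $m=\lceil 2k/\gamma\rceil$. For $t=1,\dots,T$:
> 1. $S_t=\mathtt{filter}_\gamma(\mathtt{generate}(U_{t-1};m,g_{t-1}))$.
> 2. $V_t=V_{t-1}\uplus S_t$, and $U_t=\{x\in U_{t-1}: x\text{ does not appear in }S_t\}$.
> 3. $D_t=\mathtt{rewriter}(U_t,g_{t-1})$.
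> 4. $\displaystyle \mathcal D_t=V_t\uplus\biguplus_{d=1}^{\min\{t,W\}}\frac{1}{d+1/\beta}\,D_{t+1-d}\big|_{U_t}$.
> 5. $g_t=\mathtt{learner}(\mathcal D_t)$.

## 6 Main results

Throughout, $\varepsilon\in(0,1)$. Complete proofs are in Appendix A. Define
$$\beta_k^-=\min_{\xi\in[0,1]}\{\xi+(1-\xi)^k\},\qquad \beta_k^+=\min_{\xi\in[0,1]}\{2\xi+(1-\xi)^k\}.$$
Then $\beta_k^+\le2\beta_k^-$. As $k\to\infty$, we have $\beta_k^-\sim(\ln k)/k$ and $\beta_k^+\sim2(\ln k)/k$.

**Theorem 4 (Threshold).**

(a) *Suppose $\Delta=\beta-\beta_k^+>0$. Run Algorithm 2 with*
$$W=\left\lceil(10^4H/\beta^2)^{2/\Delta}\right\rceil,\qquad T\ge W\left\lceil 2\ln(1/\varepsilon)/\Delta\right\rceil.$$
*Then $\mathrm E[\operatorname{err}(g_T)]\le\varepsilon$ on every instance.*

(b) *If $\beta<\beta_k^--1/H$, then every procedure stalls for $T$ rounds, for every $T$.*

For example, $\beta_1^-=1$. The threshold lies in $[0.34,0.57]$ for $k=8$ and in $[0.13,0.23]$ for $k=32$. Well above the threshold, the number of rounds is nearly linear in $H$.

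**Theorem 5 (Rate).** *Let $\theta=\ln(4/\beta)/(\beta k)$.*

(a) *Suppose $\theta\le1/1200$. Run Algorithm 2 with*
$$W=\left\lceil(400H)^{1+1200\theta}/\beta\right\rceil,\qquad T\ge W\lceil\log_2(1/\varepsilon)\rceil.$$
*Then $\mathrm E[\operatorname{err}(g_T)]\le\varepsilon$ on every instance.*

(b) *Suppose $\beta\le1/128$ and $H\ge2$. Any procedure with expected error at most $\varepsilon$ on every instance needs*
$$T\ge\frac{H^{1+\min\{1,\theta/192\}}}{256\,\beta}\,\lfloor\log_2(1/\varepsilon)\rfloor.$$

*Proof sketch for Theorems 4 and 5.* The best of $k$ drafts usually lies in the top $\xi$ fraction of the model's distribution. A successful rewrite then beats all but a $\xi$ fraction of the training weight. So the levels of the successful rewrites for a prompt form a nearly increasing sequence, where a violation at distance $d$ costs $1/(d+1/\beta)$.

We show that such a sequence is short if it uses only $H$ levels. For each term, add the reciprocal distances to lower terms before it, and subtract those to lower terms after it. In a nearly increasing sequence of length $N$, this score is typically close to $\ln N$. But the score is a Hilbert transform of an indicator function, so it is typically at most $\ln H+O(1)$. Each prompt can therefore absorb only a limited number of successes, and the rewriter's quota forces prompts to retire.

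For Theorem 4(b), the rewriter succeeds only when the drafts happen to be poor. For Theorem 5(b), it picks a random set of time scales and never builds on a draft from those scales. ∎

Call a procedure *incremental* if, for each prompt $x$ that has not yet received a correct response,
$$g_t(x)=(1-u)\,g_{t-1}(x)+u\,\delta_{y}.$$
Here $\delta_y$ is the point mass on the new rewrite. The step size $u\in[0,1]$ may depend on $x$, $t$ and the history, and $u=0$ if $x\notin U_t$. Replacement has $u=1$, accumulation has $u=1/t$, and exponential forgetting has constant $u$. Any procedure that inserts each rewrite once, at a weight it never revises, is incremental. The algorithm of Amin et al. (2025) is of this kind.

**Theorem 6 (Incremental training).** *Let $\beta<1$ and $H\ge3$. Every incremental procedure stalls for $T$ rounds whenever*
$$T\le\frac14\sqrt{\frac{1-\beta}{k}}\;\exp\left(\frac{(1-\beta)(H-2)}{30k}\right).$$

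*Proof sketch.* Measure time by the sum of the step sizes. On this clock, every incremental procedure forgets at the same exponential rate. The rewriter periodically returns useless responses for long enough to erase all progress. Between these stretches there is too little time to climb $H$ levels. ∎

Thus, for any fixed $\beta\in(0,1)$ and a large enough constant $k$, Algorithm 2 reaches constant error in $O(H^{1.01})$ rounds, while every incremental procedure needs $e^{\Omega(H)}$.

### 6.1 Relationship to Boosting

Classical boosting needs a learner that is slightly better than random guessing. The corresponding baseline here is an editor who picks one draft at random and improves it. That editor succeeds with probability at least $1/k$. Theorem 4 says that beating $1/k$ by a factor of order $\ln k$ is necessary and sufficient.

Like boosting, Algorithm 2 concentrates on the prompts that are still unsolved. Unlike boosting, it is not told where the weak oracle succeeded, and the weights over time make up for this. Even a procedure that could observe levels would need order $H/\beta$ rounds. Theorem 5 puts the additional cost of hidden progress at a factor $H^{\Theta(\theta)}$. For $H=1$, it recovers the $O(\log(1/\varepsilon)/\beta)$ rounds of Amin et al. (2025).

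## 7 Conclusion & Future Work

Occasional, unverified, one-step improvements are enough to train an optimal LLM. This requires a rewriter that compares several drafts, and efficiency requires revising the weights of old data.

The threshold is determined only within a factor of two, and the constants in the exponent of Theorem 5 are far apart. Like Amin et al. (2025), we assume an idealized learner and a filter without false positives, and we do not treat unseen prompts. Our lower bounds are worst-case, and we have not tested age weighting on real models.

## A Theoretical Analysis

### A.1 Proofs of Theorems 4(a) and 5(a)

Let $A>0$. Consider times $t_1<\dots<t_N$ among $W$ consecutive integers, with levels $\ell_1,\dots,\ell_N\in\{1,\dots,H\}$. We call this sequence *$A$-increasing* if
$$\sum_{j<i:\ \ell_j\ge\ell_i}\frac1{t_i-t_j+1/\beta}\le A\qquad\text{for every }i.\tag{1}$$
Let $N(A)$ be the largest possible length of such a sequence.

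In Algorithm 2, every retired prompt is trained only on correct responses. Hence $\operatorname{err}(g_T)\le|U_T|/n$, and it suffices to show that $U_t$ shrinks.

**Lemma 7.** *Let $\xi\in(0,1/2]$ and $A=\xi\ln(1+\beta W)$. For every $t_0\ge0$,*
$$\mathrm E|U_{t_0+W}|\le\frac1\beta\left(\frac{N(A)}W+(1-\xi)^k\right)\mathrm E|U_{t_0}|.$$

*Proof.* Fix a round $t\in(t_0,t_0+W]$ and a prompt $x\in U_{t-1}$. Let $h$ be the largest level such that $g_{t-1}(x)$ gives probability at least $\xi$ to levels $h$ and above. Call $(x,t)$ *unlucky* if $x\in U_t$ and either $h=H$ or all $k$ drafts have level below $h$.

Condition on the history before round $t$. If $h<H$, the pair is unlucky with probability at most $(1-\xi)^k$. If $h=H$, then $x$ stays in $U_t$ with probability at most
$$(1-\gamma\xi)^m\le e^{-2k\xi}\le(1-\xi)^k.$$
So the expected number of unlucky pairs in these $W$ rounds is at most $W(1-\xi)^k\,\mathrm E|U_{t_0}|$.

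Now fix $x$. Let $t_1<\dots<t_N$ be those of the $W$ rounds in which the rewriter succeeds on $x$ and the pair is not unlucky. Let $\ell_i$ be the level returned in round $t_i$. In that round $h<H$ and some draft has level at least $h$, so $\ell_i\ge h+1$. By the choice of $h$, the distribution $g_{t_i-1}(x)$ gives probability less than $\xi$ to levels $\ell_i$ and above.

For $j<i$, the response from round $t_j$ has weight $1/(t_i-t_j+1/\beta)$ in $\mathcal D_{t_i-1}$. The total weight of prompt $x$ in that dataset is at most
$$\sum_{d=1}^W\frac1{d+1/\beta}\le\ln(1+\beta W).$$
By Definition 1, condition (1) holds. Therefore $N\le N(A)$.

The number of successes in these rounds is at least $\sum_t\beta|U_t|\ge\beta W|U_{t_0+W}|$. It is at most $N(A)|U_{t_0}|$ plus the number of unlucky pairs. Taking expectations proves the lemma. ∎

To bound $N(A)$, define $\varphi(d)=\ln\frac{2d+1}{2d-1}$ for integers $d\ge1$. Since $\varphi(d)=\int_{d-1/2}^{d+1/2}du/u$,
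$$\frac1d\le\varphi(d)\le\frac2d,\qquad\sum_{d=1}^D\varphi(d)=\ln(2D+1).\tag{2}$$

**Lemma 8.** *Let $z_1<\dots<z_N$ be integers with levels $\ell_i\in\{1,\dots,H\}$, and define*
$$\sigma_i=\sum_{j<i:\ \ell_j<\ell_i}\varphi(z_i-z_j)-\sum_{j>i:\ \ell_j<\ell_i}\varphi(z_j-z_i).$$
*For every $\Lambda>0$, at most $4HN/\Lambda$ indices satisfy $\sigma_i\ge\ln\Lambda$.*

*Proof.* The claim is trivial for $\Lambda<2$, so let $\Lambda\ge2$. Fix a level $h$ and let $\Gamma=\{z_j:\ell_j<h\}$. We show that at most $4N/\Lambda$ indices of level $h$ qualify. If $\Gamma$ is empty, none does.

Otherwise, write $\bigcup_{z\in\Gamma}[z-\frac12,z+\frac12]$ as disjoint intervals $[a_1,b_1],\dots,[a_c,b_c]$, ordered from left to right. Define
$$F(z)=\prod_{s=1}^c\frac{z-a_s}{z-b_s}.$$
By telescoping, $F(z_i)=e^{\sigma_i}$ whenever $\ell_i=h$. These points $z_i$ lie outside the intervals.

On each component of the complement of the intervals, every factor of $F$ is positive and strictly decreasing. We have $F<1$ on $(-\infty,a_1)$. The function falls from $\infty$ to $0$ on each $(b_s,a_{s+1})$, and from $\infty$ to $1$ on $(b_c,\infty)$. So, outside the intervals, the set where $F\ge\Lambda$ is a union $\bigcup_s(b_s,\zeta_s]$ with $F(\zeta_s)=\Lambda$.

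The points $\zeta_1,\dots,\zeta_c$ are all the roots of the degree-$c$ polynomial
$$\Lambda\prod_s(z-b_s)-\prod_s(z-a_s).$$
Its two leading coefficients give $(\Lambda-1)\sum_s\zeta_s=\Lambda\sum_sb_s-\sum_sa_s$. Hence
$$\sum_s(\zeta_s-b_s)=\frac{\sum_s(b_s-a_s)}{\Lambda-1}=\frac{|\Gamma|}{\Lambda-1}\le\frac{2N}\Lambda.$$
Each $b_s$ is a half-integer, so $(b_s,\zeta_s]$ contains at most $2(\zeta_s-b_s)$ integers. This gives the bound for level $h$, and summing over $h$ completes the proof. ∎

We apply Lemma 8 twice. Taking the positions $z_i$ to be the times gives the threshold. Taking them to be the ranks gives the rate.

**Lemma 9.** *Every $A$-increasing sequence of length $N\ge1$ satisfies*
$$\frac NW\ln W\le2A+\ln(64H/\beta^2)+4.$$

*Proof.* Apply Lemma 8 with $z_i=t_i$. For $u\ge0$, at most an $e^{-u}$ fraction of the indices have $\sigma_i\ge\ln(4H)+u$. Integrating over $u$ gives
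$$\frac1N\sum_i\sigma_i\le\ln(4H)+1.\tag{3}$$

Let $\Phi=\sum_{j<i}\varphi(t_i-t_j)$, and let $\Psi$ be the part of this sum over pairs with $\ell_j\ge\ell_i$. The positive terms of $\sum_i\sigma_i$ total $\Phi-\Psi$, and the subtracted terms total at most $\Psi$. Thus $\sum_i\sigma_i\ge\Phi-2\Psi$.

By (2), the differences $\varphi(d)-1/(d+1/\beta)$ are nonnegative. Their sum over $d\le D$ is at most
$$\ln(2D+1)-\ln\frac{D+1+1/\beta}{1+1/\beta}\le\ln(4/\beta).$$
Together with (1), this gives $\Psi\le N(A+\ln(4/\beta))$.

For each $d$ we have $\sum_{i=1}^{N-d}(t_{i+d}-t_i)\le dW$. By (2) and the Cauchy–Schwarz inequality,
$$\Phi\ge\sum_{d=1}^{N-1}\frac{(N-d)^2}{dW}\ge\frac{N^2}W(\ln N-2).$$

Write $\rho=N/W\le1$. Combining these bounds with (3) gives
$$\rho(\ln N-2)\le2A+\ln(64H/\beta^2)+1.$$
Finally, $\rho(\ln N-2)=\rho\ln W+\rho\ln\rho-2\rho\ge\rho\ln W-3$. ∎

**Lemma 10.** *Every $A$-increasing sequence of length $N\ge1$ satisfies*
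$$N\le64H\exp\big(18A\,(8W/N+1/\beta)\big).$$

*Proof.* Let $\lambda=8W/N$. We discard four groups of indices, each of size at most $N/8$.

The first group consists of the indices $i\le N/8$.

The second consists of the indices $i$ with
$$\sum_{j>i:\ \ell_j\le\ell_i}\frac1{t_j-t_i+1/\beta}>8A.$$
Summed over all $i$, the left side equals the total of the sums in (1), which is at most $NA$. So this group has size at most $N/8$.

The third consists of the indices $i$ for which some $j>i$ has $t_j-t_i>\lambda(j-i)$. Take the smallest such index $i_1$ and a witness $j_1$. Then take the smallest such index $i_2\ge j_1$ and a witness $j_2$, and continue. The ranges $[i_s,j_s)$ cover the group, and
$$\sum_s(j_s-i_s)\le\frac1\lambda\sum_s(t_{j_s}-t_{i_s})\le\frac W\lambda=\frac N8.$$

The fourth group is defined and bounded symmetrically, using $j<i$.

At least $N/2$ indices remain. For a remaining index $i$ and every $j\ne i$,
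$$|t_j-t_i|+1/\beta\le(\lambda+1/\beta)|j-i|.$$
Using (1) and the definition of the second group, we get
$$\sum_{j<i:\ \ell_j\ge\ell_i}\frac1{i-j}+\sum_{j>i:\ \ell_j<\ell_i}\frac1{j-i}\le9A(\lambda+1/\beta)=:B.$$

Now apply Lemma 8 with $z_i=i$. By (2), every remaining index has
$$\sigma_i\ge\ln(2i-1)-2B\ge\ln(N/8)-2B.$$
Taking $\Lambda=(N/8)e^{-2B}$ gives $N/2\le32He^{2B}$, as claimed. ∎

**Proof of Theorem 4(a).** Let $\xi$ attain the minimum that defines $\beta_k^+$. Since $\beta_k^+<\beta\le1$, we have $0<\xi<1/2$. In Lemma 7,
$$2A=2\xi\ln(1+\beta W)\le2\xi\ln W+1.$$
Since $64e^5<10^4$, Lemma 9 gives
$$\left(\frac{N(A)}W-2\xi\right)\ln W\le\ln(10^4H/\beta^2)\le\frac\Delta2\ln W.$$
By Lemma 7, every $W$ rounds multiply $\mathrm E|U_t|$ by at most
$$\frac{\beta_k^++\Delta/2}{\beta}=1-\frac{\Delta}{2\beta}\le e^{-\Delta/2}.$$
The choice of $T$ therefore gives $\mathrm E|U_T|\le\varepsilon n$. ∎

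**Proof of Theorem 5(a).** Take $\xi=\beta\theta$ in Lemma 7, so that $(1-\xi)^k\le\beta/4$. We claim that $N(A)\le\beta W/4$.

Suppose not. Then $8W/N(A)+1/\beta\le33/\beta$, and Lemma 10 gives
$$\beta W<256H(1+\beta W)^{a},\qquad a=594\theta\le\tfrac12.$$
Since $\beta W\ge1$, it follows that $(\beta W)^{1-a}<256\sqrt2\,H<400H$. Using $1/(1-a)\le1+2a$, we obtain $\beta W<(400H)^{1+1200\theta}$. This contradicts the choice of $W$.

Lemma 7 now shows that $\mathrm E|U_t|$ at least halves every $W$ rounds. ∎

### A.2 Proofs of Theorems 4(b), 5(b) and 6

All three lower bounds reduce to a game on a single prompt. A *schedule* specifies, for each of $M$ rounds, either that the round is skipped, or weights $w_t(s)\ge0$ on the earlier unskipped rounds $s$, with total at most $1$. Each draft in round $t$ is independently the response from round $s$ with probability $w_t(s)$. With the remaining probability it has level $0$.

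A *strategy* sees the schedule so far and the drafts, and chooses the level of its response. It is *$(M,\beta')$-stalling* if, on every fixed schedule, it never uses level $H$ and succeeds with probability at least $\beta'$ in each unskipped round.

**Lemma 11.** *Suppose there is an $(M,\beta')$-stalling strategy.*

(a) *If $\beta'>\beta$, every procedure stalls for $T$ rounds whenever $T\le M$. For a restricted class of procedures, the strategy need only stall on the schedules that the class produces.*

(b) *If $\beta'>2\beta$ and $I\ge1$ is an integer, every procedure with $T\le IM$ has worst-case expected error at least $2^{1-I}-o(1)$ as $n\to\infty$.*

*Proof.* We construct a random instance. Let $g_0$ always output a fixed response $y_0$. For each prompt $x$, choose distinct uniformly random responses $y_{x,t,j}\ne y_0$, for $1\le t\le T$ and $0\le j\le H$. Call these *special*. Set $r(x,y_{x,t,j})=j$, and give all other responses level $0$. To answer $x$ at level $j$ in round $t$, the rewriter returns $y_{x,t,j}$.

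(a) The rewriter *concedes* every prompt that appears in a set $U_t$ of size less than $\sqrt n$, and answers it correctly from then on. This affects at most $T\sqrt n$ prompts. On each other prompt it runs an independent copy of the strategy, reading the schedule from the LLMs it receives. If its answers would miss the quota $\beta|U_t|$, it instead answers all of $U_t$ correctly. It therefore always satisfies Definition 3.

Consider an idealized run with two changes. The quota is not enforced, and special responses that have not yet been returned are treated as having level $0$.

In this run, a response to an unconceded prompt is a fresh uniform string whatever its level, and the filter rejects it. So the procedure's view is independent of the randomness used for the drafts and by the strategies. Conditional on the view, the schedules are fixed and the games on different prompts are independent. By Hoeffding's inequality, the probability that some quota is missed is at most
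$$T\exp\big(-2(\beta'-\beta)^2\sqrt n\big)=o(1).$$

Given the past of the idealized run, the unreturned special responses are uniform among the unreturned responses other than $y_0$. A draft, a filtered response, or the final test sample equals one of them with probability at most $T(H+1)/(|\mathcal Y|-T-1)$. The number of such events is bounded independently of $|\mathcal Y|$, so their total probability is $o(1)$ for large enough $\mathcal Y$.

The real and idealized runs thus agree with probability $1-o(1)$. In the idealized run, $g_T$ is wrong on every unconceded prompt. Averaging over the choice of $r$ gives a fixed instance with expected error $1-o(1)$.

(b) Divide the rounds into phases of length $M$. At the start of each phase, make each unconceded prompt *active* by an independent, hidden, fair coin. Run a fresh copy of the strategy on each active prompt, and answer inactive prompts at level $0$. Before the next phase begins, reveal the active prompts and concede them. Handle small sets and missed quotas as in (a).

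A prompt that is unconceded at the start of a phase has received only level-$0$ responses, so its game does start afresh. Within a phase, the idealized view is independent of that phase's coins. Conditional on the view so far, successes are independent and each has probability at least $\beta'/2>\beta$. The argument of (a) therefore applies. In expectation, at least $2^{1-I}n-T\sqrt n$ prompts are never conceded. ∎

In each strategy below, $b_t$ is the highest level among the drafts in round $t$. To succeed, the strategy returns level $b_t+1$. Otherwise it returns level $0$.

**Lemma 12.** *If $\beta'=\beta_k^--1/H$ is positive, there is an $(M,\beta')$-stalling strategy for every $M$.*

*Proof.* The schedule so far determines the distribution of $b_t$. The strategy succeeds on an event of probability exactly $\beta'$ made up of the lowest values of $b_t$, randomizing at the boundary value.

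Let $p_j=\max\{0,1-j/H\}$. We show by induction on $t$ that each response has level at least $j$ with probability at most $p_j$, for all $j\ge0$. This is trivial for $j=0$.

Let $X_j$ be the probability, given the earlier responses, that one draft in round $t$ has level at least $j$. The inductive hypothesis gives $\mathrm E X_j\le p_j$. By Jensen's inequality and the definition of $\beta_k^-$,
$$\Pr[b_t<j]=\mathrm E(1-X_j)^k\ge(1-p_j)^k\ge\beta_k^--p_j.$$
The response in round $t$ has level at least $j+1$ with probability
$$\max\{0,\beta'-\Pr[b_t<j]\}\le\max\{0,p_j-1/H\}=p_{j+1}.$$
This completes the induction. Since $p_H=0$, level $H$ is never used. ∎

Lemmas 11(a) and 12 prove **Theorem 4(b)**.

**Lemma 13.** *Let $\beta\le1/128$, $H\ge2$ and $\eta=\min\{1,\theta/192\}$. There is an $(M,4\beta)$-stalling strategy with $M\ge H^{1+\eta}/(256\beta)$.*

*Proof.* Set
$$p=8\beta,\qquad B=\left\lfloor\frac1{2p}\right\rfloor,\qquad h=\lfloor\log_2(H-1)\rfloor,\qquad R=\lfloor(1+\eta)h\rfloor,\qquad M=B2^R.$$
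We have $B\ge1/(32\beta)$. Also $2^h\ge H/2$, so $2^R\ge H^{1+\eta}/8$. This gives the bound on $M$.

Divide the rounds into $2^R$ consecutive blocks of length $B$, numbered in order by $R$-bit integers. The *scale* of two rounds in different blocks is the most significant bit position at which their block numbers differ. The strategy first chooses a uniformly random set $J$ of $R-h$ bit positions. Round $t$ is *eligible* if both of the following hold:

1. No earlier round in its block was a success.
2. No draft is a successful response from an earlier block whose scale relative to $t$ lies in $J$.

Let $\pi_t$ be the probability, given $J$, that round $t$ is eligible. It is determined by $J$ and the schedule so far. In an eligible round, the strategy succeeds with probability $\min\{1,p/\pi_t\}$. In other rounds it fails. Given $J$, round $t$ is therefore a success with probability $\min\{p,\pi_t\}\le p$.

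*Levels stay below $H$.* For a block number $c$, let $\bar c$ be the $h$-bit integer obtained by deleting the positions in $J$. Consider a success in block $c$. Each draft of positive level comes from a block $c'<c$ whose most significant difference from $c$ lies outside $J$. Hence $\bar c'<\bar c$. By induction, every response in block $c$ has level at most $\bar c+1\le2^h<H$.

*Successes are frequent.* Let $w(J)$ be the total weight that $w_t$ gives to rounds in earlier blocks whose scale relative to $t$ lies in $J$. Each position belongs to $J$ with probability at most $\eta$. By Markov's inequality, $w(J)\le2\eta$ with probability at least $1/2$. Fix such a $J$.

Let $C$ be the event that condition 1 holds. Then $\Pr[C]\ge1-Bp\ge1/2$. Let $X$ be the total weight of the responses forbidden by condition 2. Then $\mathrm EX\le p\,w(J)\le2p\eta$, and so
$$\mathrm E[X\mid C]\le32\beta\eta\le\tfrac14.$$
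By Jensen's inequality, and since $1-u\ge e^{-2u}$ for $0\le u\le1/2$,
$$\pi_t=\Pr[C]\;\mathrm E[(1-X)^k\mid C]\ge\tfrac12e^{-64\beta\eta k}\ge\tfrac12(\beta/4)^{1/3}\ge p.$$
The last two steps use $\eta\le\theta/192$ and $\beta\le1/128$. Averaging over $J$, round $t$ is a success with probability at least $p/2=4\beta$. ∎

To prove **Theorem 5(b)**, let $I=\lfloor\log_2(1/\varepsilon)\rfloor$. There is nothing to prove if $I=0$. Otherwise, Lemmas 11(b) and 13 show that a procedure with $T\le IM$ has worst-case expected error at least $2\varepsilon-o(1)$. This exceeds $\varepsilon$ for large $n$.

**Lemma 14.** *Let $\beta<1$ and $H\ge3$, and let $M$ be at most the bound in Theorem 6. There is a strategy that is $(M,\beta+\frac{1-\beta}4)$-stalling on all schedules produced by incremental procedures.*

*Proof.* Delete the skipped rounds. The schedule then has the form
$$w_t(s)=u_s\prod_{s<v<t}(1-u_v),$$
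and the strategy can read off $u_s=w_{s+1}(s)$. Set
$$\tau=\frac{H-2}{e^2k},\qquad G=\frac{1-\beta}2\,\tau.$$

Choose $c_1$ uniformly in $[0,\tau)$ and define the clock $c_t=c_1+\sum_{s<t}u_s$. The *period* of round $t$ is $\lfloor c_t/\tau\rfloor$. The round is *open* if $c_t\bmod\tau\ge G$, which has probability $(1+\beta)/2$. The strategy succeeds exactly when the round is open and $b_t<H-1$. It never uses level $H$.

It remains to show that level $H-1$ is reached with probability at most $(1-\beta)/4$. Condition on $c_1$. Reaching that level requires a chain of open rounds $s_1>s_2>\dots>s_{H-1}$ in which the response from each $s_{i+1}$ is a draft in round $s_i$.

If open rounds $s<t$ lie in different periods, then $c_t-c_s\ge G$. Consequently
$$w_t(s)\le\exp\big(-(c_t-c_s-u_s)\big)\le e^{1-G}.$$
The probability that any draft links two such rounds is at most $kM^2e^{1-G}$.

Now consider chains within one period, and fix $s_1$. The earlier rounds in that period have total step size at most $\tau$. The rounds from which drafts are taken are chosen independently, and $w_t(s)\le u_s$. So a given chain is present with probability at most $\prod_{i\ge2}ku_{s_i}$. Summing over chains gives at most
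$$\frac{(k\tau)^{H-2}}{(H-2)!}\le\left(\frac{ek\tau}{H-2}\right)^{H-2}=e^{-(H-2)}\le e^{-G}.$$

In total, level $H-1$ is reached with probability at most
$$kM^2e^{1-G}+Me^{-G}\le4kM^2e^{-G}.$$
Since $4e^2<30$, the bound on $M$ implies $M\le\frac14\sqrt{(1-\beta)/k}\;e^{G/2}$. The probability is therefore at most $(1-\beta)/4$. ∎

Lemmas 11(a) and 14 prove **Theorem 6**.

## B Additional Discussion

**Weaker Guarantees.** Lemma 7 uses the quota only through the expected number of successes. The upper bounds therefore hold if the rewriter meets its quota in expectation given the past.

They also do not rely on small prompt sets, where the quota is most demanding. Suppose it is guaranteed only for sets of at least $\varepsilon n$ prompts. The same proof applies to $|U_t|\cdot\mathbf 1\{|U_t|\ge\varepsilon n\}$ and gives expected error at most $2\varepsilon$.

**Imperfect Learners.** Suppose that on unretired prompts the learner guarantees only $g_t(y|x)\ge\kappa\,\mathcal D_t(y|x)$, for some $\kappa\in(0,1]$. This covers a training set in which a $1-\kappa$ share is arbitrary unfiltered data. Lemma 7 then holds with $A/\kappa$ in place of $A$. The bound on $\mathrm E|U_T|$ behind Theorem 5(a) holds with $\theta/\kappa$ in place of $\theta$.

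**Choosing the Drafts.** A procedure might select the $k$ drafts itself instead of letting the rewriter sample them. For small $\beta$, this saves at most a factor $O(\log(1/\beta))$ in $k$. To see this, replace Jensen's inequality by a union bound.

In Lemma 12, for a target success probability $\beta'$, the recursion becomes $p_1=\beta'$ and $p_{j+1}=\max\{0,\beta'-1+kp_j\}$. It reaches zero whenever $\beta'<1/k$. So every procedure still stalls if $\beta<1/k$ and $H$ is large enough.

In Lemma 13, with probability at least $1/2$ at most $2\eta k$ drafts have their scale in $J$. In that case $\pi_t\ge\frac12-2p\eta k$. Theorem 5(b) therefore holds with exponent $1+\min\{1,1/(64\beta k)\}$.
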